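# Pooled Unbiased Estimation from Partially Sampled Distributed Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertl showed how to estimate the total of any quantity without bias from consistently but partially sampled traces. His estimator treats each trace separately. We present one that shares information between traces. It requires the random numbers behind the sampling decisions to be available, independent across traces, and without influence on the sampling rates. The estimator is exactly unbiased, uses positive weights that do not depend on the query, and does not need to know which traces are complete. For any chosen $\varepsilon\in(0,1]$, its variance never exceeds $1+\varepsilon$ times that of Ertl's estimator. If the data contain at most $d$ different traces, all rates are at least $p$, and sampling changes the quantity of a trace by at most $B$, then the variance exceeds that of the best unbiased per-trace estimator for these data by at most $22dB^2/(\varepsilon p^2)$. This term depends neither on the number of traces nor on the number of distinct rates. The bound extends to regression on any $d$ features. Its order is optimal among unbiased estimators that are linear in the quantity and keep the $1+\varepsilon$ guarantee.

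## 1 Introduction

A distributed trace records the operations, called spans, that one request triggers in a distributed system. Since keeping all spans is expensive, they are usually sampled. In partial trace sampling [7], every span has its own sampling rate, and all spans of a trace compare their rates with one random number, the *seed*. Many traces then arrive as fragments, which may be indistinguishable from complete traces. From these data one wants to estimate totals, such as the number of requests in which one service called another.

### 1.1 Overview

We first review estimators that work on one trace at a time, and methods that learn from other sampled units. Section 2 defines the model and the pooled estimator. Theorem 1 bounds its variance, and Theorem 3 gives lower bounds. Proposition 4 explains why we need the seeds and the factor $1+\varepsilon$. All proofs are in the appendix.

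### 1.2 Per-Trace Estimation

Ertl [7] constructed an unbiased estimator for arbitrary quantities and computed its variance. Under a boundedness condition, he proved that it is at least as accurate as extrapolation from complete traces.

For nonnegative monotonic quantities, and when every fragment could be a complete trace, his estimator coincides with Cohen's L\* estimator for monotone sampling [2]. The second moment of L\* is at most 4 times the smallest one that a nonnegative unbiased estimator can have on the given input. Cohen [3] reduced the factor to 3.375 with another estimator and reported a computed lower bound of 1.44.

These results concern a single trace. When per-trace estimates are added, their excess variances add up too. Section 2.3 shows that every unbiased per-trace estimator can have an excess proportional to the number of traces.

### 1.3 Regression Adjustment

In statistics, inverse probability weights are commonly improved by predicting the missing values. For nested patterns of missing data, the asymptotically efficient form of this correction is known [12, 13]. Our benchmark in Section 2.2 is that form, written for traces. Calibration [5] and Efron's redistribution of the weight of censored observations [6] express related corrections through weights.

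The closest finite-sample results that we know concern randomized experiments. Zhao et al. [14] reduce the bias of regression adjustment by deleting the diagonal of the projection matrix, a device that we also use. Abadie et al. [1] obtain exact unbiasedness and a variance formula from leave-one-out ridge regression. Both works have one stage of randomization and covariates for all units, and their variance expressions depend on the leverages. Mani et al. [10] show that an asymptotically harmless adjustment can increase the variance in small samples.

Traces add several difficulties. Each distinct rate is another stage of sampling, and the available covariates change from stage to stage. Moreover, no trace is known to reveal its true value.

### 1.4 Pooled Estimation

We give an exactly unbiased estimator whose finite-sample bounds do not deteriorate with the number of stages. They need no assumption on the size, conditioning or leverage of the features.

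The construction combines a row reweighting lemma of M. B. Cohen et al. [4] with a stopping rule that freezes a trace's weight adjustment once it has become too large. The expected number of frozen traces that still matter at any stage is $O(d/\varepsilon)$, where $d$ is the feature dimension. This yields an excess variance that does not grow with the amount of data. It is a statement about totals and does not change the single-trace constants of [2, 3].

## 2 Methodology

Each span $s$ carries its rate $r(s)\in(0,1]$. A trace $X$ is a finite nonempty set of spans. We disregard trace identifiers, so different requests can produce equal traces. For a *level* $z\in[0,1]$, let

$$X^z=\{s\in X:z<r(s)\},\qquad X^{z-}=\{s\in X:z\le r(s)\}.$$

A *workload* is a finite list $X_1,\dots,X_N$. It is fixed, together with its rates, before independent uniform seeds $R_i\in[0,1)$ are drawn. The *sample* is the multiset of pairs $(Y_i,R_i)$ for which $Y_i=X_i^{R_i}$ is nonempty. In particular, $N$ may be unknown.

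### 2.1 Estimation Problem

A *quantity* is any real function $q$ on finite span sets with $q(\emptyset)=0$. We want to estimate $w=\sum_iq(X_i)$. An estimator is a function of the sample and, possibly, of independent auxiliary randomness. It is *unbiased* if its mean is $w$ for every workload.

Define the increments and the *gaps*

$$\Delta(X,v)=q(X^{v-})-q(X^v),\qquad \delta(X,z)=q(X)-q(X^z),$$

and write $\delta_i(z)=\delta(X_i,z)$. With $r(Y)$ denoting the set of rates in $Y$, Ertl's estimator is

$$W_{\mathrm E}=\sum_iQ_{\mathrm E}(Y_i),\qquad Q_{\mathrm E}(Y)=\sum_{v\in r(Y)}\frac{\Delta(Y,v)}v .$$

His main result [7] is that $W_{\mathrm E}$ is unbiased with variance

$$V_{\mathrm E}=\int_0^1\sum_i\delta_i(z)^2\,\frac{dz}{z^2}.\tag{1}$$

Throughout, $p>0$ is a lower bound on the rates in the workload, and $B$ is an upper bound on all $|\delta_i(z)|$ for $z<1$. Our estimator needs neither number.

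### 2.2 The Best Per-Trace Estimator

A *per-trace estimator* has the form $\sum_iQ(Y_i,R_i)$ with $Q(\emptyset,\cdot)=0$. Predictions of the gap give a family of them.

Call $g(Y,z)$ a *correction* if $g(\emptyset,z)=0$ and, for each $Y$, it is bounded and measurable in $z$ and vanishes near $z=0$. Put

$$Q_g(Y,R)=Q_{\mathrm E}(Y)+\frac{g(Y,R)}R-\int_R^1g(Y^z,z)\frac{dz}{z^2}.$$

By Lemma 5, the sum of these estimates is unbiased with variance

$$V(g)=\int_0^1\sum_i\bigl(\delta_i(z)-g(X_i^z,z)\bigr)^2\frac{dz}{z^2}.\tag{2}$$

The minimum $V_{\mathrm{opt}}$ is attained when $g(Y,z)$, for nonempty $Y$, is the mean gap of the traces with $X_i^z=Y$. Lemma 9 shows that no unbiased per-trace estimator has a smaller variance. The minimizing correction depends on the unknown workload.

### 2.3 Estimation by Example

Let a root span $\mathsf a$ have rate 1 and a child $\mathsf b$ have rate $p<1$. Let $q$ indicate the presence of $\mathsf b$. The workload consisting of $\{\mathsf a\}$ and $\{\mathsf a,\mathsf b\}$ has $V_{\mathrm{opt}}=(1/p-1)/2$. Every unbiased per-trace estimator therefore has variance at least $N(1/p-1)/4$ on $N$ copies of one of these two traces. Yet $V_{\mathrm{opt}}=0$ for both of these homogeneous workloads.

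Now lower the level $z$ from 1 to $p$, and let trace $i$ *drop out* when $z$ reaches $R_i$. Ertl's weight $1/z$ compensates for the expected number of drop-outs. But all roots and seeds are observed, so the actual number is known too.

If $k$ traces remain, we can add $1/k$ to the relative weight of each one whenever another drops out, and continuously subtract the expected value of these additions. This counteracts fluctuations in the number of survivors and preserves the mean weight of each trace. With the safeguards below, the variance is at most $22/(\varepsilon p^2)$ on both homogeneous workloads, for every $N$.

### 2.4 New Estimation Approach

Choose $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/7$. Also choose any *feature map* $\phi$ from span sets to a real vector space, with $\phi(\emptyset)=0$. Features could be span counts per service, durations or error flags.

Let $d$ bound the dimension of the linear span of $\phi(X_1^z),\dots,\phi(X_N^z)$ at every level. A correction is *linear* if $g(Y,z)=\beta_z(\phi(Y))$ for linear functionals $\beta_z$. These may differ from level to level.

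We use the following result.

**Reweighting lemma** [4, Lemma 1]. *For every $n\times d$ matrix $\Phi$ and every $\eta>0$ there is a diagonal matrix $S$ with diagonal entries in $[0,1]$, at most $d/\eta$ of them different from 1, such that the orthogonal projection $H$ onto the column space of $S\Phi$ satisfies $H_{ii}\le\eta$ for all $i$.*

Fix a rule that selects such an $S$ for each ordered list of feature vectors, written in a basis of their linear span. The *transfer matrix* $P=SHS$ is symmetric and satisfies

$$0\preceq P\preceq I,\qquad |P_{ij}|\le\eta,\qquad \operatorname{tr}P\le d.\tag{3}$$

**Algorithm 1: Pooled estimation.**

1. Put the sampled traces in uniformly random order, and set $b_i=0$ for each.
2. Lower $z$ from 1 to the smallest rate in the sample. Trace $i$ is *active* if $R_i<z$, $Y_i^z\ne\emptyset$, and it has not been retired. Let $P$ always be the transfer matrix of the vectors $\phi(Y_i^z)$ of the active traces, padded with zeros.
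   - While $P$ stays constant from level $z'$ down to $z''$, subtract $\ln(z'/z'')\sum_{i\ne j}P_{ij}$ from $b_j$, continuously in $z''$.
   - When $z$ reaches $R_i$, add $P_{ij}$ to $b_j$ for all $j\ne i$, using the matrix just before the drop-out.
   - As soon as $|b_j|\ge\sqrt\eta$, *retire* trace $j$ permanently. It keeps its value $b_j$.
3. With $b_i(v)$ denoting the value at level $v$, return

$$W_{\mathrm{pool}}=\sum_i\sum_{v\in r(Y_i)}\frac{1+b_i(v)}v\,\Delta(Y_i,v).\tag{4}$$

The matrix changes only at a rate, a drop-out or a retirement, so there are finitely many events. Retired traces still contribute to (4).

**Theorem 1.** *Let $\varepsilon\in(0,1]$. The following hold for every feature map, workload and quantity.*

*(a) $W_{\mathrm{pool}}$ is unbiased. The numbers $b_i(v)$ do not depend on $q$ and satisfy $|b_i(v)|\le0.53\sqrt\varepsilon$.*

*(b) For every linear correction $g$ with $|g(X_i^z,z)|\le B$ for all $i$ and $z$,*

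$$\operatorname{Var}W_{\mathrm{pool}}\le\int_0^1\min\Bigl\{(1+\varepsilon)\sum_i\delta_i(z)^2,\ \sum_i\bigl(\delta_i(z)-g(X_i^z,z)\bigr)^2+\frac{44dB^2}{\varepsilon z}\Bigr\}\frac{dz}{z^2}.\tag{5}$$

*In particular,*

$$\operatorname{Var}W_{\mathrm{pool}}\le\min\Bigl\{(1+\varepsilon)V_{\mathrm E},\ V(g)+\frac{22dB^2}{\varepsilon p^2}\Bigr\}.\tag{6}$$

*(c) For a linear correction of any size, (6) holds with $(1+\varepsilon)V(g)$ in place of $V(g)$.*

All weights in (4) are positive, so nonnegative increasing quantities have nonnegative estimates. The weights can be computed once and used for all queries. The first bound in (6) contains no $d$, $B$ or $p$, so even a poor feature map costs at most the factor $1+\varepsilon$.

### 2.5 Recurring Traces

Give each nonempty span set its own unit vector as its feature. With these *indicator features*, every correction is linear.

**Corollary 2.** *With indicator features, every workload containing at most $d$ different traces satisfies*

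$$\operatorname{Var}W_{\mathrm{pool}}\le\min\Bigl\{(1+\varepsilon)V_{\mathrm E},\ V_{\mathrm{opt}}+\frac{22dB^2}{\varepsilon p^2}\Bigr\}.$$

*Moreover, suppose that $d$ given traces obeying the bounds $B$ and $p$ occur with independent Poisson multiplicities of arbitrary means. Then every unbiased estimator $T$, per-trace or not, satisfies*

$$\mathbb E(W_{\mathrm{pool}}-w)^2\le\mathbb E(T-w)^2+\frac{22dB^2}{\varepsilon p^2}.$$

The competitor $T$ may be designed with knowledge of the Poisson means.

### 2.6 Limits of Improvement

Call a workload and a quantity *easy* if the workload has at most $d$ different traces, its rates lie in $\{p,1\}$, its gaps are at most $B$ in absolute value, and $V_{\mathrm{opt}}=0$. Corollary 2 bounds the variance on easy inputs by $22dB^2/(\varepsilon p^2)$.

**Theorem 3.** *Let $0<\varepsilon\le1$, $0<p\le1/2$, $B>0$, and let $d$ be a positive integer. For each quantity $q$, let $T_q$ be unbiased with $\operatorname{Var}T_q\le(1+\varepsilon)V_{\mathrm E}$ on every workload. Then some easy input has*

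$$\operatorname{Var}T_q\ge\max\Bigl\{\frac d9,\frac1{1080\,\varepsilon}\Bigr\}\frac{B^2}{p^2}.$$

*If $T_q$ is linear in $q$, some easy input has*

$$\operatorname{Var}T_q\ge\frac{dB^2}{1080\,\varepsilon p^2}.$$

Both $W_{\mathrm E}$ and $W_{\mathrm{pool}}$ are linear in $q$. Within this class, our additive term has the optimal order jointly in all four parameters. Among all estimators covered by Theorem 3, it has the optimal order when either $d$ or $\varepsilon$ is fixed.

The next statement adapts the admissibility theorem of Godambe and Joshi [9]. For an inductive proof of their theorem, see [11].

**Proposition 4.** *Suppose that every nonempty fragment may also occur as a complete trace, and let $T$ be unbiased. If $\operatorname{Var}T\le V_{\mathrm E}$ on every workload, then $T=W_{\mathrm E}$ almost surely on every workload. If $T$ does not use the seeds, then $\operatorname{Var}T\ge V_{\mathrm E}$ on every workload.*

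In this setting, any improvement on Ertl's estimator must use the seeds and must accept some loss on some workload.

### 2.7 Practical Considerations

For indicator features, the transfer matrix is explicit. Group the active traces by $Y_i^z$. Within a group of size $k\ge1/\eta$, set $P_{ij}=1/k$, and set all other entries to zero. This corresponds to $S_{ii}=0$ on the smaller groups, which contain at most $d/\eta$ traces in total. For general features, [4] obtains $S$ as the limit of an iteration, and we claim no bound on the running time.

Ertl recommends rates that are powers of $1/2$, with only the dyadic interval of the seed being propagated. Storing this interval is sufficient for Algorithm 1. A fresh uniform draw from it gives a sample with exactly the distribution assumed here.

## 3 Conclusion

When the seeds are available, traces can be pooled without bias and with at most $1+\varepsilon$ times the variance of Ertl's estimator. For a bounded number of different traces, with bounded gaps and rates bounded from below, the excess over the best per-trace estimator stays bounded as the workload grows. We have determined its optimal order for estimators that are linear in the quantity. For nonlinear estimators, our bounds leave a gap between $d+1/\varepsilon$ and $d/\varepsilon$.

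## Proofs

We use the time $t=-\ln z$ and index processes by either $t$ or $z$. The drop-out times $-\ln R_i$ are independent exponential variables with mean 1. Almost surely, they differ from each other and from all times corresponding to rates.

Call trace $i$ *alive* if $R_i<z$, and let $I_i(t)$ be the indicator of this event. The processes

$$D_i(t)=1-I_i(t)-\int_0^tI_i(u)\,du$$

are martingales for the filtration generated by the drop-outs. We use the following standard fact [8, Chapter 2]. For predictable $F_i$ that are bounded on bounded time intervals, both

$$M=\sum_i\int F_i\,dD_i\qquad\text{and}\qquad M^2-\sum_i\int F_i^2I_i\,dt\tag{7}$$

are martingales starting at zero. Integrands are always evaluated just before a jump.

**Lemma 5.** *Let $g$ be a correction and $\rho(X,z)=\delta(X,z)-g(X^z,z)$. Then*

$$Q_g(X^R,R)=q(X)-\frac{\rho(X,R)}R+\int_R^1\rho(X,z)\frac{dz}{z^2}.\tag{8}$$

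*For uniform $R$, this has mean $q(X)$ and variance $\int_0^1\rho(X,z)^2z^{-2}dz$.*

*Proof.* We have $q(X)=\sum_v\Delta(X,v)$ and $\delta(X,z)=\sum_{v\le z}\Delta(X,v)$. For $g=0$, the coefficient of $\Delta(X,v)$ on the right of (8) is therefore $1/v$ if $R<v$, and 0 otherwise. This agrees with $Q_{\mathrm E}$. The terms involving $g$ agree by definition.

Equation (8) says that $Q_g-q(X)=-\int e^t\rho\,dD$, where $D$ is the drop-out martingale of this trace. The integrand vanishes for large $t$. Now use (7) and $\Pr(R<z)=z$. ∎

**Lemma 6.** *Part (a) of Theorem 1 holds. Moreover, with*

$$J_i=(1+b_i)\delta_i-\sum_{j\ne i}P_{ij}\delta_j,$$

*we have*

$$\operatorname{Var}W_{\mathrm{pool}}=\int_0^1\mathbb E\Bigl[\sum_iI_iJ_i^2\Bigr]\frac{dz}{z^3}.\tag{9}$$

*Proof.* Generate the order in Algorithm 1 by restricting a uniformly random order of all $N$ traces, and condition on the latter. An alive trace has $Y_i^z=X_i^z$, and a trace absent from the sample is never active. Hence, for the fixed workload, $P$ and $b$ at time $t$ depend only on the drop-outs up to time $t$. The updates say that

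$$db_j=\sum_{i\ne j}P_{ij}\,dD_i.\tag{10}$$

They do not involve $q$. Before retirement $|b_j|<\sqrt\eta$, each jump has size at most $\eta$, and after retirement $b_j$ is constant. Thus

$$|b_j|\le\sqrt\eta+\eta\le0.53\sqrt\varepsilon.$$

Let $L_j=e^tI_j$, so that $dL_j=-e^t\,dD_j$, and put $\omega_j=L_j(1+b_j)$. The processes $L_j$ and $b_j$ have no common jump. Also, $P_{ij}=0$ unless $j$ is alive. The product rule gives

$$d\omega_j=-e^t(1+b_j)\,dD_j+e^t\sum_{i\ne j}P_{ij}\,dD_i,\qquad\omega_j\big|_{t=0}=1.$$

By (4) and $\delta_j(z)=\sum_{v\le z}\Delta(X_j,v)$,

$$W_{\mathrm{pool}}-w=\sum_j\sum_{v\in r(X_j)}\Delta(X_j,v)\bigl(\omega_j\big|_{z=v}-1\bigr)=\sum_j\int\delta_j\,d\omega_j=-\sum_i\int e^tJ_i\,dD_i.$$

The gaps are deterministic and vanish for $z<p$. The integrands are therefore bounded and predictable, and they vanish after a fixed time. By (7), the mean is zero and the variance is $\int e^{2t}\,\mathbb E\sum_iI_iJ_i^2\,dt$, which is (9). The mean is the same for every order, so we can remove the conditioning. ∎

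**Lemma 7.** *At every level,*

$$\mathbb E[I_jb_j]=0\ \text{ for each } j,\qquad\mathbb E\sum_jI_jb_j^2\le d.$$

*The expected number of traces that are both alive and retired is at most $d/\eta$.*

*Proof.* Both $L_j$ and $\omega_j$ are martingales with mean 1, which gives the first identity.

By (7) and (10), $b_j^2-\int\sum_{i\ne j}P_{ij}^2\,dt$ is a martingale. It has no common jump with $L_j$. Applying the product rule to $L_jb_j^2$ and taking expectations gives

$$e^t\,\mathbb E\bigl[I_j(t)b_j(t)^2\bigr]=\int_0^te^u\,\mathbb E\sum_{i\ne j}P_{ij}(u)^2\,du.$$

By (3), $\sum_{i,j}P_{ij}^2=\operatorname{tr}P^2\le d$. The sum of the right sides over $j$ is therefore at most $d(e^t-1)$. The last claim follows because a retired trace has $b_j^2\ge\eta$. ∎

**Lemma 8.** *Let $S$ be diagonal with entries in $[0,1]$, let $\mathcal F\subseteq\mathbb R^n$ be a subspace, and let $H$ project orthogonally onto $S\mathcal F$. For $\delta,x\in\mathbb R^n$, $f\in\mathcal F$ and $y=\delta+x$,*

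$$\|y-SHS\delta\|^2\le\sum_i(1-S_{ii}^2)y_i^2+\|S(y-f)\|^2+\|x\|^2.$$

*Proof.* Put $u=Sy-HS\delta=(I-H)Sy+HSx$. The two summands are orthogonal, and $(I-H)Sf=0$. Hence

$$\|u\|^2\le\|S(y-f)\|^2+\|x\|^2.$$

Coordinate $i$ of $y-SHS\delta$ is $(1-S_{ii}^2)y_i+S_{ii}u_i$. By the Cauchy–Schwarz inequality, its square is at most $(1-S_{ii}^2)y_i^2+u_i^2$. Sum over $i$. ∎

**Proof of Theorem 1.** Part (a) is in Lemma 6. Fix a level $z$, and index all vectors by the alive traces.

Extend $S$ to these traces by putting $S_{ii}=0$ for retired traces and $S_{ii}=1$ for traces with $X_i^z=\emptyset$. The latter have never been active and have feature vector zero. Let $\mathcal F$ consist of the vectors $(\beta(\phi(X_i^z)))_i$, where $\beta$ is a linear functional. All added coordinates vanish on $S\mathcal F$, so we still have $P=SHS$ with $H$ as in Lemma 8.

Put $\gamma_i=b_i+P_{ii}$, $x_i=\gamma_i\delta_i$ and $y=\delta+x$. Then $J=y-P\delta$. Active traces have $|b_i|<\sqrt\eta$, and all others have $P_{ii}=0$. Hence $|\gamma_i|\le\sqrt\eta+\eta\le0.53\sqrt\varepsilon$.

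*First bound.* Lemma 8 with $f=0$ gives

$$\|J\|^2\le\|y\|^2+\|x\|^2=\sum_iI_i\delta_i^2\,(1+2b_i+2P_{ii}+2\gamma_i^2).$$

We have $\mathbb EI_i=z$, $\mathbb E[I_ib_i]=0$ and $2/7+2\cdot0.53^2<1$. Therefore

$$\mathbb E\|J\|^2\le(1+\varepsilon)\,z\sum_{i=1}^N\delta_i^2.\tag{11}$$

*Second bound.* Take $f_i=g(X_i^z,z)$ and $\rho_i=\delta_i-f_i$. These numbers are deterministic. Lemma 8 gives

$$\|J\|^2\le\|\rho\|^2+2\langle\rho,x\rangle+2\|x\|^2+\sum_{i:S_{ii}\ne1}y_i^2.$$

We bound the expectations of the four terms.

1. The first has expectation $z\sum_{i=1}^N\rho_i^2$.
2. By Lemma 7, the second has expectation $2\,\mathbb E\sum_iP_{ii}\rho_i\delta_i$. Under the assumption of (b), $|\rho_i|\le2B$, so this is at most $4dB^2$.
3. By Lemma 7 and (3), the third has expectation at most $4B^2\,\mathbb E\sum_iI_i(b_i^2+P_{ii}^2)\le4(1+\eta)dB^2\le5dB^2$.
4. At most $d/\eta$ active traces have $S_{ii}\ne1$, and in expectation at most $d/\eta$ alive traces are retired. Since $y_i^2\le1.53^2B^2\le\frac52B^2$, the fourth has expectation at most $5dB^2/\eta=35dB^2/\varepsilon$.

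Together,

$$\mathbb E\|J\|^2\le z\sum_{i=1}^N\rho_i^2+\frac{44dB^2}\varepsilon.\tag{12}$$

Inserting (11) and (12) into (9) proves (5). The integrand of (5) vanishes below $p$, and $\int_p^1z^{-3}dz\le1/(2p^2)$. This gives (6).

For (c), replace the bound in item 2 by $2P_{ii}\rho_i\delta_i\le\eta I_i\rho_i^2+P_{ii}B^2$. Then (12) holds with its first term multiplied by $1+\eta$. ∎

For the remaining results, let $\mu$ assign positive numbers to finitely many traces. A *Poisson workload* contains each trace $X$ an independent Poisson number of times, with mean $\mu(X)$. We write $\mathbb E_\mu$ for the expectation over the workload and all other randomness.

For nonempty $Y$, let $g_\mu(Y,z)$ be the $\mu$-weighted mean of $\delta(X,z)$ over $\{X:X^z=Y\}$, or zero if this set has no weight. Let $\rho$ be as in Lemma 5 for $g=g_\mu$, and put

$$W_\mu=\sum_iQ_{g_\mu}(Y_i,R_i),\qquad V_\mu=\sum_X\mu(X)\int_0^1\rho(X,z)^2\frac{dz}{z^2}.$$

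The following identity is a version of the Godambe–Joshi bound [9] for traces.

**Lemma 9.** *If $T$ is unbiased on all workloads formed from the support of $\mu$, then*

$$\mathbb E_\mu(T-w)^2=V_\mu+\mathbb E_\mu(T-W_\mu)^2.$$

*Consequently, every unbiased per-trace estimator has variance at least $V_{\mathrm{opt}}$ on every workload.*

*Proof.* Lemma 5 gives $\mathbb E_\mu(W_\mu-w)^2=V_\mu$. We may assume that $U=T-W_\mu$ is square integrable, since otherwise both sides are infinite. Its conditional mean given the workload is zero. It is therefore orthogonal to every square integrable function of the workload, including $w$. It remains to show that $\mathbb E_\mu[UW_\mu]=0$.

Put $h(X)=q(X)+\int_0^1\rho(X,z)z^{-2}dz$. By (8),

$$h(X)-Q_{g_\mu}(X^R,R)=\frac{\rho(X,R)}R+\int_0^R\rho(X,z)\frac{dz}{z^2}.\tag{13}$$

Fix $R$ and a nonempty $Y$. For $z\le R$, the set $\{X:X^R=Y\}$ is a disjoint union of sets $\{X:X^z=Y'\}$ with $Y'$ nonempty. On each of these, $\rho(\cdot,z)$ has $\mu$-mean zero. So (13) has $\mu$-mean zero on $\{X:X^R=Y\}$.

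The pairs $(X_i,R_i)$ form a Poisson process. Given the sample, the trace behind an observed pair $(Y,R)$ is distributed proportionally to $\mu$ on $\{X:X^R=Y\}$. The unobserved traces are independent of the sample. Hence

$$\mathbb E_\mu\Bigl[\sum_ih(X_i)\Bigm|\text{sample}\Bigr]=W_\mu+\text{constant}.$$

Now $U$ depends only on the sample and on independent randomness. It is orthogonal to $\sum_ih(X_i)$ and to constants, so it is orthogonal to $W_\mu$.

For the last claim, let $\mu(X)$ be the multiplicity of $X$ in the given workload. Then $V_\mu=V_{\mathrm{opt}}$. For a per-trace estimator, $\mathbb E_\mu(T-w)^2$ equals its variance on that workload. ∎

**Proof of Corollary 2.** At each level there are at most $d$ different fragments. The minimizer of (2) consists of means of gaps, so it is bounded by $B$, and (6) gives the first claim. For the second, apply (6) with $g_\mu$ to each realized workload. Then use $\mathbb E_\mu V(g_\mu)=V_\mu$ and Lemma 9. ∎

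**Proof of Theorem 3.** By scaling the quantity, assume $B=1$. We use $d$ disjoint copies of three spans: a root $\mathsf a$ of rate 1 and children $\mathsf b,\mathsf c$ of rate $p$. Unspecified values of $q$ are zero. In each step we bound the mean variance over random easy inputs, so some easy input attains the bound.

*Dependence on $d$.* In each copy, put $q(\{\mathsf a,\mathsf b\})=1$ and $q(\{\mathsf a,\mathsf c\})=-1$. Choose one of these two traces by a fair coin, independently for each copy, and include it $n=\lfloor1/p\rfloor\ge2/(3p)$ times.

With probability $(1-p)^n\ge1/4$, no child in a given copy is sampled. Given the sample, the coins of such copies remain independent and fair. Every estimator therefore has mean squared error at least $dn^2/4\ge d/(9p^2)$. This proves the whole theorem if $\varepsilon>1/120$.

*Dependence on $\varepsilon$.* Let $\lambda=1/(120\varepsilon)\ge1$ and $\kappa=(1-p)/p$. Use one copy, with $q(\{\mathsf a,\mathsf b\})=1$ and $q(\{\mathsf a,\mathsf c\})=-\lambda$. We compare two Poisson workloads on these traces, with means

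$$\mu=\Bigl(\frac\lambda p,\frac1p\Bigr),\qquad\nu=\Bigl(\frac{\lambda+1}p,0\Bigr).$$

Every workload drawn from $\nu$ is easy. Put $V_0=(\lambda+1)(\kappa^2+\kappa)$ and $U=T_q-W_{\mathrm E}$.

Under $\mu$, the mean gap is zero. Thus $W_\mu=W_{\mathrm E}$ and $V_\mu=\mathbb E_\mu V_{\mathrm E}=\lambda V_0$. Lemma 9 and the assumed variance bound give

$$\mathbb E_\mu U^2\le\varepsilon\lambda V_0.\tag{14}$$

Let $A,A',A''$ count the observations $\{\mathsf a,\mathsf b\}$, $\{\mathsf a\}$ and $\{\mathsf a,\mathsf c\}$. These are independent Poisson variables. Their means are $(\lambda,\kappa(\lambda+1),1)$ under $\mu$ and $(\lambda+1,\kappa(\lambda+1),0)$ under $\nu$. Given the counts, the seeds have the same law in both cases. The density of the sample under $\nu$ with respect to its law under $\mu$ is therefore

$$\Lambda=\mathbf 1\{A''=0\}\,\sigma^A,\qquad\sigma=1+1/\lambda\le2.$$

Put $\xi=\kappa A-A'$. Under $\nu$, we have $\xi=W_{\mathrm E}-w$ and $\mathbb E_\nu\xi^2=V_0$. Also $\mathbb E_\nu\Lambda=e^\sigma$, and reweighting this law by $e^{-\sigma}\Lambda$ changes the Poisson mean of $A$ to $\sigma(\lambda+1)$. Under the reweighted law, $\xi$ has mean $\kappa\sigma$ and variance $(\lambda+1)(\kappa^2\sigma+\kappa)$. Hence

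$$\mathbb E_\mu[\Lambda^2\xi^2]=\mathbb E_\nu[\Lambda\xi^2]=e^\sigma(\lambda+1)(\kappa^2\sigma^2+\kappa)\le4e^2V_0<30V_0.$$

By (14) and the Cauchy–Schwarz inequality,

$$|\mathbb E_\nu[U\xi]|=|\mathbb E_\mu[U\Lambda\xi]|\le\sqrt{30\varepsilon\lambda}\;V_0=V_0/2.$$

Thus $\mathbb E_\nu[(T_q-w)\xi]\ge V_0/2$. A second application of the Cauchy–Schwarz inequality gives

$$\mathbb E_\nu(T_q-w)^2\ge\frac{V_0}4\ge\frac\lambda{8p^2}=\frac1{960\,\varepsilon p^2}.\tag{15}$$

*Linear estimators.* Let $q_k$ be the preceding quantity on copy $k$ and zero elsewhere, and let $w_k$ be its total. Draw the workloads of all $d$ copies independently from $\nu$.

For $T_{q_k}$, regard the other copies and their seeds as auxiliary randomness. They affect neither $w_k$ nor the value of $V_{\mathrm E}$ for $q_k$. The resulting estimator on copy $k$ is unbiased and satisfies the assumed variance bound, so (15) applies to it.

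Now take $q=\sum_k\pm q_k$ with independent fair signs. All resulting inputs are easy. By linearity, the cross terms vanish on averaging over the signs, and

$$\mathbb E(T_q-w)^2=\sum_k\mathbb E(T_{q_k}-w_k)^2\ge\frac d{960\,\varepsilon p^2}.\qquad∎$$

**Proof of Proposition 4.** For the first claim, we show that $U=T-W_{\mathrm E}$ vanishes almost surely, by induction on the total number of spans. On the empty workload, $T$ has mean and variance zero.

For another workload, let $\mathcal C$ be the event that all spans are sampled. Outside $\mathcal C$, the observed fragments form one of finitely many smaller workloads. On each of these events, the law of the sample is absolutely continuous with respect to the law of the sample of that smaller workload, because the same seeds retain those fragments completely. By induction, $U=0$ almost surely outside $\mathcal C$.

On $\mathcal C$, the estimator $W_{\mathrm E}$ is constant. Since $\mathbb EU=0$, the variables $U$ and $W_{\mathrm E}$ are uncorrelated. Thus $\operatorname{Var}T=V_{\mathrm E}+\mathbb EU^2$, which forces $U=0$.

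For the second claim, average $T$ over its auxiliary randomness. This preserves unbiasedness and does not increase the variance. Run the same induction for the averaged estimator. Now $U$ is constant on $\mathcal C$, and $\Pr(\mathcal C)>0$, so $\mathbb EU=0$ alone forces $U=0$. ∎
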